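\documentclass[review]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\borel}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{Paths of Diffusion Fr\'{e}chet Means Determine Baire-Generic Probability Measures in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimizers of the diffusion Fr\'{e}chet functions of a probability measure on $\real^d$ play the role of a mean at each scale $t>0$. If the measure is supported in a ball of radius $R$, the minimizers at scales $t>R^2/4$ form a single analytic curve that converges to the ordinary mean. This paper shows that, generically, this curve retains all of the measure. Let $K\subset\real^d$ be a convex body contained in such a ball. For a dense $G_\delta$ set of probability measures $\alpha$ on $K$, in the Wasserstein topology, every arc of the curve determines $\alpha$ among all Borel probability measures on $\real^d$. Likewise, a Baire-generic measure with finite first moment is determined by its means at all sufficiently large scales. Examples show that an exceptional set is unavoidable.

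The proof rests on an explicit statement. If a sufficiently small, suitably weighted regular simplex is added to any finite measure, away from its support, then the drift of the local minimum at that simplex determines the whole measure up to a constant factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The mean is the simplest summary of a data set, and it says nothing about shape. To obtain summaries that do, D\'{i}az Mart\'{i}nez, Lee, Kim and Mio \cite{dlkm} replaced the Euclidean distance in the classical Fr\'{e}chet function with the diffusion distance $d_t$ of \cite{coifman}. For a Borel probability measure $\alpha$ on $\real^d$, the resulting {\em diffusion Fr\'{e}chet function\/} at scale $t>0$ is
\begin{equation}\label{E:dff}
V_{\alpha,t}(x)=\int d_t^2(x,y)\,d\alpha(y)
=\frac{2}{(8\pi t)^{d/2}}\int\left(1-e^{-|y-x|^2/8t}\right)d\alpha(y)\,.
\end{equation}
They proved that $V_{\alpha,t}$ is stable with respect to the Wasserstein distance $W_1$, and proposed its minima, followed across scales, as a generalization of the mean that describes how the data are organized. The whole function $V_{\alpha,t}$ determines $\alpha$, by Fourier inversion (cf.\,\cite{dmm}). The minima, which are the interpretable part of the construction, form a much smaller object. How much of $\alpha$ do they retain?

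We call the global minimizers of $V_{\alpha,t}$ the {\em diffusion Fr\'{e}chet means\/} of $\alpha$. If $\alpha$ is supported in a ball of radius $R$ and $t>R^2/4$, there is only one, $m_\alpha(t)$. For large $t$ it has an expansion
\begin{equation}\label{E:series}
m_\alpha(t)=c_0+c_1t^{-1}+c_2t^{-2}+\cdots,
\end{equation}
where $c_0$ is the ordinary mean. At these scales, $V_{\alpha,t}$ sees the data as one cluster. For $d\geq2$, one would not expect a single curve to describe a $d$-dimensional distribution: the vectors $c_0,\ldots,c_k$ supply $d(k+1)$ numbers, whereas there are on the order of $k^d$ moments of degree at most $2k+1$, the degree that enters $c_k$.

Nevertheless, we prove that the curve is generically a complete invariant, in every dimension. For a dense $G_\delta$ set of probability measures $\alpha$ on a convex body, any arc of $m_\alpha$ at scales $t>R^2/4$ determines $\alpha$ among {\em all\/} Borel probability measures on $\real^d$. Nothing is assumed about the support, tails or smoothness of the competing measure. At such $\alpha$, the stability theorem of \cite{dlkm} has a qualitative converse: for measures on the same body, convergence of the means on an interval of these scales implies convergence in $W_1$. These results are Theorem \ref{T:main} and Corollary \ref{C:arc}. They are derived from Theorem \ref{T:probe}, which involves no genericity. It states that the local minimum produced by a small cluster of $d+1$ points of prescribed shape records every measure that lies sufficiently far from the cluster.

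The question has a history in two other fields. The means are the {\em hot spots\/} of the solution of the heat equation with initial condition $\alpha$. Chavel and Karp \cite{chavel} showed that, for compactly supported data, hot spots converge to the center of mass. Magnanini and Sakaguchi \cite{magnanini} characterized critical points that do not move by a balance law. In scale-space theory, the fingerprint theorems of Yuille and Poggio \cite{yuille} and the work of Allen and Kon \cite{allen} on the Marr conjecture recover a signal, under suitable hypotheses, from zero crossings across scales. These are the closest earlier uniqueness results known to us. They use a hypersurface at each scale, where we use one point. Stable representations of the minima of Fr\'{e}chet functions on metric spaces are studied in \cite{mioneedham}. The diffusion means of \cite{eltzner} are a different statistic, which on $\real^d$ equals the ordinary mean at every scale.

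Our method is to continue the curve to complex scales. Near a small regular simplex, the critical point equations nearly decouple, and the continuation has one sheet for each point of a $d$-dimensional lattice. Poisson summation over these sheets produces enough test functions to identify a measure, one spherical shell at a time.

Section \ref{S:means} contains definitions, examples and the main theorem. Section \ref{S:probe} constructs the sheets, and Section \ref{S:unique} shows that they identify the measure. In Section \ref{S:generic}, we connect the mean at large scales to a small simplex and complete the proof. Section \ref{S:remarks} discusses what remains open.

\section{Diffusion Fr\'{e}chet Means}\label{S:means}

For complex vectors, $z\cdot z'$ denotes the bilinear product and $z^2=z\cdot z$. For a finite Borel measure $\alpha$ on $\real^d$, the function
\[
U_\alpha(x,s)=\int e^{-s(y-x)^2/2}\,d\alpha(y)
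\]
is holomorphic for $x\in\cplx^d$ and $\re s>0$. By \eqref{E:dff}, the critical points and minima of $V_{\alpha,t}$ are the critical points and maxima of $U_\alpha(\cdot,s)$ at $s=1/4t$. Every real critical point is a weighted average of points of $\supp\alpha$. For a probability measure $\alpha$, we write $M_\alpha(t)$ for the set of global minimizers of $V_{\alpha,t}$. It is nonempty and compact.

Suppose that $\alpha$ is supported in a ball of radius $R$. The Hessian of $\log U_\alpha(\cdot,s)$ is $s^2\Sigma-sI$, where $\Sigma$ is the covariance matrix of a probability measure on that ball, so it is negative definite for $0<s<R^{-2}$. Hence, for $t>R^2/4$, the function $V_{\alpha,t}$ has a single critical point $m_\alpha(t)$. It is nondegenerate and depends analytically on $t$. The implicit function theorem, applied to $\int(y-x)e^{-s(y-x)^2/2}d\alpha(y)=0$ at $s=0$, gives \eqref{E:series}.

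\begin{example}
If $\alpha$ is compactly supported and symmetric about the origin, then $m_\alpha(t)=0$ for all large $t$. Thus, the means cannot determine every measure.
\end{example}

\begin{example}\label{X:product}
Distinct measures in the plane can also share a path that lies on no line. Let $f_1(y)=2e^y/(1+e^y)^3$ and $f_2(y)=f_1(y/2)/2$. These densities are log-concave and satisfy $|f_i'|,|f_i''|\leq Cf_i$. For small $\epsilon>0$, let $\alpha$ and $\beta$ be the probability measures with densities $f_1\otimes f_2$ and $f_1\otimes f_2+\epsilon f_1'\otimes f_2'$.

Let $u_i$ be the Gaussian smoothing of $f_i$ at scale $t$ and $g_i=u_i'/u_i$. Then $g_i$ and $g_i'$ are bounded uniformly in $t$, and $g_i$ has a single zero $m_i(t)$. The smoothing of $\beta$ is $u_1u_2(1+\epsilon g_1g_2)$. At its critical points, $|g_1|\leq C'\epsilon|g_2|$ and $|g_2|\leq C'\epsilon|g_1|$, so $g_1=g_2=0$. Therefore, $M_\alpha(t)=M_\beta(t)=\{(m_1(t),2m_1(t/4))\}$ for every $t>0$.

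As $t\to0$ and $t\to\infty$, $m_1(t)$ tends to the mode $-\log2$ and to the mean $-1$ of $f_1$, respectively. If the path lay on a line, these limits would force $m_1(t)=m_1(t/4)$ for all $t$, which is impossible because the limits differ.
\end{example}

\begin{definition}
A Borel probability measure $\alpha$ on $\real^d$ is {\em rigid\/} if it has the following property. Whenever $\beta$ is a finite Borel measure on $\real^d$ such that $V_{\beta,t}$ has a critical point in $M_\alpha(t)$ for all sufficiently large $t$, the measure $\beta$ is a multiple of $\alpha$.
\end{definition}

In particular, no other probability measure shares a mean with a rigid measure at all large scales. A {\em convex body\/} is a compact convex set $K\subset\real^d$ with nonempty interior. We denote by $\borel(K)$ the probability measures on $K$, and by $\borel_1(\real^d)$ those on $\real^d$ with finite first moment. Both are complete metric spaces under $W_1$.

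\begin{theorem}[Generic rigidity]\label{T:main}
Let $d\geq1$, and let $\borel$ be either $\borel_1(\real^d)$ or $\borel(K)$, where $K$ is a convex body. The rigid measures form a dense $G_\delta$ subset of $\borel$. The rigid measures with finite support are already dense.
\end{theorem}

\begin{corollary}[Recovery from an arc]\label{C:arc}
Let $\alpha$ be a rigid measure supported in a closed ball $B$ of radius $R$, and let $I\subset(R^2/4,\infty)$ be a nonempty open interval.
\begin{itemize}
\item[(a)] If $\beta$ is any Borel probability measure on $\real^d$ and $m_\alpha(t)$ is a critical point of $V_{\beta,t}$ for all $t\in I$, then $\beta=\alpha$.
\item[(b)] If $\beta_n\in\borel(B)$ and $m_{\beta_n}(t)\to m_\alpha(t)$ for each $t\in I$, then $W_1(\beta_n,\alpha)\to0$.
\item[(c)] The coefficients in \eqref{E:series} determine $\alpha$ among all compactly supported probability measures.
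\end{itemize}
\end{corollary}

\begin{proof}
The function $\nabla V_{\beta,t}(m_\alpha(t))$ is analytic for $t>R^2/4$, so (a) follows from rigidity. In (b), every limit point of $(\beta_n)$ in the compact space $\borel(B)$ satisfies the hypothesis of (a). In (c), measures with the same coefficients have the same mean for all large $t$.
\end{proof}

Let $X_\alpha$ be the set of pairs $(x,s)$, with $x\in\cplx^d$ and $\re s>0$, such that $x$ is a nondegenerate critical point of $U_\alpha(\cdot,s)$. It is a Riemann surface, possibly disconnected, with local coordinate $s$.

\begin{lemma}\label{L:basic}
\begin{itemize}
\item[(a)] If $\nabla U_\beta$ vanishes on an arc in $X_\alpha$, then it vanishes on the connected component of $X_\alpha$ that contains the arc.
\item[(b)] Let $\alpha_n\to\alpha$ weakly, all supported in one compact set, and let $\gamma$ be a compact path in $X_\alpha$. For large $n$, there are paths $\gamma_n$ in $X_{\alpha_n}$, with the same $s$-coordinate, that converge uniformly to $\gamma$. If an endpoint of $\gamma$ is real, so is the corresponding endpoint of $\gamma_n$.
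\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the identity theorem. In (b), $U_{\alpha_n}\to U_\alpha$ locally uniformly, so the implicit function theorem applies uniformly along $\gamma$. The last assertion follows from local uniqueness and complex conjugation.
\end{proof}

\section{Probes}\label{S:probe}

For a probability measure $\nu$ on the unit ball, let $\nu_{p,h}$ be its image under $y\mapsto p+hy$. We consider measures of the form
\begin{equation}\label{E:probe}
\alpha=\alpha'+\epsilon\,\nu_{p,h}\,,
\qquad\text{where}\qquad
\int e^{-s_*|y-p|^2/4}\,d\alpha'(y)<\eta\epsilon\,.
\end{equation}
Here $\alpha'$ is a finite measure, $\epsilon>0$, and $\eta$ is the constant of the next lemma. If $\alpha'$ has no atom at $p$, the inequality holds for all large $s_*$.

\begin{lemma}\label{L:bridge}
There is $\eta\in(0,1/2)$, depending only on $d$, with the following property. If \eqref{E:probe} holds and $s_*\leq s\leq\eta^2/h^2$, then $U_\alpha(\cdot,s)$ has exactly one real critical point $x_\alpha(s)$ with $|x_\alpha(s)-p|\leq1/(2\sqrt s)$, and it is a nondegenerate local maximum.
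\end{lemma}

\begin{proof}
Use the variables $X=\sqrt s\,(x-p)$ and $Y=\sqrt s\,(y-p)$. On the ball $|X|\leq1/2$, the $C^2$ norm of $e^{-|X-Y|^2/2}$ is at most $Ce^{-|Y|^2/4}$. On the support of $\nu_{p,h}$, we have $|Y|\leq\eta$. Hence, $U_\alpha/\epsilon$ is within $O(\eta)$ of $e^{-|X|^2/2}$ in $C^2$. The latter function has negative definite Hessian on the ball, and its gradient points inward on the boundary.
\end{proof}

\begin{theorem}[Recovery from a probe]\label{T:probe}
For each $d\geq1$, there is a probability measure $\nu$ on the vertices of a regular simplex in the unit ball with the following property. Let $\alpha'$ be any finite Borel measure on $\real^d$, let $p\notin\supp\alpha'$, and let $\epsilon$, $s_*$ and $\alpha$ be as in \eqref{E:probe}. Suppose that $h$ is sufficiently small, depending on $\alpha'$, $p$, $\epsilon$ and $s_*$. Then, every finite Borel measure $\beta$ such that $\nabla U_\beta(x_\alpha(s),s)=0$ on a nonempty open subinterval of $[s_*,\eta^2/h^2]$ is a multiple of $\alpha$.
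\end{theorem}

\subsection{Simplex Coordinates}

Let $N=d+1$, let $e_0,\ldots,e_d$ be the standard basis of $\real^N$, and let $\one=\sum_je_j$. Identify $\real^d$ isometrically with
\[
H=\{y\in\real^N: y_0+\cdots+y_d=1\}\,,
\]
with the origin at $\one/N$. We take $\nu$ proportional to $\sum_jw_j\delta_{e_j}$, where $w_0,\ldots,w_d$ are {\em distinct\/} numbers close to $1$, as specified below. After dilating by $1/h$ about $p$, which replaces $s$ with $h^2s$, and multiplying $\alpha$ by a constant, we have
\[
\alpha=\sum_jw_j\delta_{e_j}+\alpha'\,.
\]
The mass of $\alpha'$ does not depend on $h$, and its support recedes to infinity as $h\to0$. Define
\[
\rho(y)=\tfrac12(|y|^2-1)\,,\qquad \Phi(y)=y-\rho(y)\one\,,
\]
so that $\Phi(e_j)=e_j$. We replace $(x,s)$ with $u=sx\in\cplx^N$; then $s=\sum_ju_j$. Up to a nonvanishing factor, $\nabla U_\mu(x,s)$ equals
\[
\cG_\mu(u)=\int_H\left(y-\frac us\right)e^{\Phi(y)\cdot u}\,d\mu(y)\,,\qquad\re s>0\,.
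\]
Put $E(u)=\int y\,e^{\Phi(y)\cdot u}d\alpha'(y)$, and consider the system
\begin{equation}\label{E:system}
w_je^{u_j}+E_j(u)=e^\tau u_j\,,\qquad 0\leq j\leq d\,,
\end{equation}
with parameter $\tau\in\cplx$. It says that $\int y\,e^{\Phi\cdot u}d\alpha=e^\tau u$. Adding the coordinates gives $\int e^{\Phi\cdot u}d\alpha=e^\tau s$. Thus, every solution satisfies $\cG_\alpha(u)=0$. If $\alpha'=0$, the system decouples:
\begin{equation}\label{E:lambert}
u_je^{-u_j}=e^{-v_j}\,,\qquad v_j=\tau-\log w_j\,.
\end{equation}
Real solutions of such equations appear in the mean-field Potts model \cite{ellis} and in the study of Gaussian mixtures on a regular simplex \cite{efr}. We need the complex ones.

\subsection{The Sheets}

The equation $ue^{-u}=e^{-v}$ is solved by the branches of the Lambert function \cite{corless}. We use three facts.

\begin{itemize}
\item[(i)] For $\re v>1$, Rouch\'{e}'s theorem gives exactly one solution $\omega_\circ(v)$ in the unit disk. It is holomorphic and $2\pi i$-periodic. For real $v$, it is positive and decreases to $0$. Since $|u|\leq e^{\re u-1}$ for every solution, $\re\omega_\circ>-1/2$.

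\item[(ii)] The function $u-\Log u$ is injective on $\{\re u>1\}$, because its derivative has positive real part. Call the inverse $\omega$. The boundary of the image is the curve $1-\frac12\log(1+y^2)+i(y-\arctan y)$, $y\in\real$. Hence, $\omega$ is defined on $\{\re v>1\}$ and on the disks of radius $1/4$ about the points $1+2\pi in$, for integers $n\neq0$. Each $\omega(v+2\pi ik)$, $k\in\ints$, is a solution, and $\re\omega(v)\geq\re v$.

\item[(iii)] The point $v=1$ is a simple branch point. There is $r\in(0,1/12)$ such that, on $0<|v-1|<3r$, the solutions $\omega$ and $\omega_\circ$ continue to the two branches of a holomorphic function of $\sqrt{v-1}$, both with real part greater than $1/2$.
\end{itemize}

Fix distinct $w_j$ with $|\log w_j|<r/2$. This defines $\nu$. Let
\[
\Gamma=\real\one+2\pi\ints^N\,,\qquad
u(T,\theta)=\big(\omega(T+i\theta_j-\log w_j)\big)_{0\leq j\leq d}\,.
\]

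\begin{lemma}\label{L:sheets}
Let $\beta$ be as in Theorem \ref{T:probe}. If $h$ is sufficiently small, then for every $T\geq2$ and $\theta\in\Gamma$, the functions $\cG_\alpha$ and $\cG_\beta$ have a common zero within distance $e^{-T}$ of $u(T,\theta)$. The bound on $h$ does not depend on $\beta$.
\end{lemma}

\begin{proof}
We first describe routes of analytic continuation for \eqref{E:lambert}. On the half-plane $\re\tau\geq1+r$, say that $u_j$ has label $\circ$ if $u_j=\omega_\circ(v_j)$, and label $k\in\ints$ if $u_j=\omega(v_j+2\pi ik)$. The disk $D_n=\{|\tau-1+2\pi in|<2r\}$ contains the $N$ branch points $1+\log w_j-2\pi in$, which are distinct. Take a loop in $D_n$, based at $1+r-2\pi in$, that winds once around the $j$th of them and around no other. By (ii) and (iii), it exchanges the labels $\circ$ and $n$ in coordinate $j$, and changes nothing else. We use translates of the same $N$ loops for all $n$.

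Start with all labels equal to $\circ$, at the real value $\tau_0$ for which $s=\eta^2/2$. Decrease $\tau$ to $1+r$, and use loops in $D_0$ to make all labels $0$. Given $k\in\ints^N$, treat the coordinates one at a time, moving along the line $\re\tau=1+r$: change the $j$th label to $\circ$ in $D_0$, and then to $k_j$ in $D_{k_j}$. Finally, continue to the whole half-plane. At $\tau=T+i\sigma$, the solution reached is $u(T,\sigma\one+2\pi k)$.

Along all these routes, there is $c>0$, independent of $k$, such that
\begin{equation}\label{E:uniform}
\re u_j>-\tfrac12\,,\qquad \re s\geq\tfrac12\eta^2\,,\qquad |u_j|\geq c\,,\qquad |u_j-1|\geq c\,.
\end{equation}
For the second inequality, note that $s$ increases on the initial segment, all coordinates have real part above $1/2$ on the loops, and at most one label is $\circ$ elsewhere. The third holds because $\re\tau$ is bounded whenever a label is $\circ$. The fourth holds because the routes keep a fixed distance from the branch points.

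Now we restore $\alpha'$. On the domain $\mathcal D=\{\re u_j>-1\text{ for all }j,\ \re s>\eta^2/4\}$, we have $|\re u|\leq C\re s$. Thus, for all $y$ outside a fixed ball,
\[
\re(\Phi(y)\cdot u)\leq(C|y|-\rho(y))\re s\leq-(1+|y|^2/4)\re s\,.
\]
It follows that $|E(u)|\leq\vartheta e^{-\re s}$ on $\mathcal D$, where $\vartheta\to0$ as $h\to0$. If $u$ is a point of one of the routes, then $u+\zeta$ solves \eqref{E:system} exactly when
\[
(1+\zeta_j/u_j)\,e^{-\zeta_j}-1=w_j^{-1}e^{-u_j-\zeta_j}E_j(u+\zeta)\,,\qquad0\leq j\leq d\,.
\]
The left side vanishes at $\zeta=0$, with diagonal derivative $1/u_j-1$. By \eqref{E:uniform}, the inverse of this derivative and the second derivatives are uniformly bounded. On a ball of fixed radius, the right side and its derivative are $O(\vartheta e^{-\re s})$, by Cauchy's estimate. For small $h$, the contraction principle therefore gives a unique small solution $\zeta$, along all routes at once, with $|\zeta|\leq C\vartheta e^{-\re s}$. It is holomorphic in $\tau$.

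For real $\tau$ near $\tau_0$, the point $u+\zeta$ has positive real coordinates, and their sum is close to $\eta^2/2$. The corresponding critical point lies in the simplex. For small $h$, it is therefore the point of Lemma \ref{L:bridge}. By hypothesis and Lemma \ref{L:basic}(a), $\cG_\beta(u+\zeta)=0$ for these $\tau$. The identity persists along every route, since $\re s$ stays positive. On the final half-planes $\re s\geq T$, by (ii), and the lemma follows once $C\vartheta\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:probe}]
Choose $c\in\real$ such that $\mu=\beta-c\alpha$ has no atom at $e_0$. By Lemma \ref{L:sheets} and Theorem \ref{T:unique} below, $\mu$ is a multiple of Lebesgue measure. Since $\mu$ is finite, $\mu=0$.
\end{proof}

\section{A Uniqueness Theorem for Gaussian Integrals}\label{S:unique}

We keep the notation of Section \ref{S:probe}. Call a signed measure $\mu$ on $H$ {\em admissible\/} if it is the sum of a finite signed measure and a multiple of Lebesgue measure, and if $\cG_\mu$ has a zero within distance $e^{-T}$ of $u(T,\theta)$ for all $T\geq2$ and $\theta\in\Gamma$. With gradients taken in $H$,
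\begin{equation}\label{E:gradient}
s\,\cG_\mu(u)=-\int\nabla_ye^{\Phi(y)\cdot u}\,d\mu(y)\,.
\end{equation}
Hence, adding a multiple of Lebesgue measure to $\mu$ does not change $\cG_\mu$.

\begin{theorem}[Uniqueness]\label{T:unique}
If $\mu$ is admissible and $\mu(\{e_0\})=0$, then $\mu$ is a multiple of Lebesgue measure.
\end{theorem}

The theorem says that a thin set is a set of uniqueness for Fourier--Laplace transforms of measures on the paraboloid $\Phi(H)$. In this respect, it resembles the Heisenberg uniqueness pairs of \cite{hedenmalm}. The proof uses oscillatory test functions of the kind familiar from microlocal analysis.

\subsection{Test Functions}

Fix $\rho_0\in\real$ and $0<\delta\leq1/(2N)$. Let $S\to\infty$ be a parameter, and set
\[
M=\frac{d+6}{N\delta}\,,\qquad L=M\log S\,,\qquad T=L-\log S\,.
\]
Thus, $e^{NL\delta}=S^{d+6}$ and $M\geq2(d+6)$. In this section, $x$ ranges over the open set $\mathcal X\subset\real^N$ on which $\sum_jx_j>0$ and all $x_j\neq0$, and we write $u=u(T,Sx)$.

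The equation $\omega(v)=v+\Log\omega(v)$ shows that $u_j/S\to ix_j$, and that $\xi=u_j/S$ solves $\xi=ix_j+(L-\log w_j+\Log\xi)/S$. By the implicit function theorem,
\begin{equation}\label{E:symbol}
u=L\one+iSx+q_S(x)\,,\qquad q_S(x)\to q(x)=\big(\Log(ix_j/w_j)\big)_j\,,
\end{equation}
with convergence in $C^\infty$ on compact subsets of $\mathcal X$.

The annihilator of $\Gamma$ is the lattice $\Lambda=\{\ell\in\ints^N:\sum_j\ell_j=0\}$. Let $dn_S$ be Haar measure on $S^{-1}\Gamma$, normalized so that the Poisson summation formula reads
\begin{equation}\label{E:poisson}
\int\varphi\,dn_S=\sum_{\ell\in\Lambda}\int_{\real^N}\varphi(x)e^{-iS\ell\cdot x}\,dx\,,\qquad\varphi\in C_c^\infty(\real^N)\,.
\end{equation}
The $n_S$-measure of a compact set stays bounded as $S\to\infty$.

Let $\Pi\subset H$ be an affine subspace of dimension $m$, where $0\leq m\leq d$. Let $\Pi^\perp$ be the space of vectors parallel to $H$ and orthogonal to $\Pi$. Every $x\in\mathcal X$ can be written uniquely as
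\[
x=\lambda a+b\,,\qquad\lambda>0,\quad a\in\Pi,\quad b\in\Pi^\perp.
\]
Take $g\in C_c^\infty(\mathcal X)$ with $\rho(a)<\rho_0+\delta$ on its support, and define
\[
k_S(x)=S^{m/2}g(x)\exp\big(-L+NL\rho(a)-iS\,\Phi(a)\cdot x\big)\,,
\]
\[
\psi_S(y)=\int k_S\,e^{\Phi(y)\cdot u}\,dn_S(x)\,,\qquad
\Psi_S(y)=\int\left(y-\frac us\right)k_S\,e^{\Phi(y)\cdot u}\,dn_S(x)\,.
\]
Let $W$ be the ball $\{\rho<\rho_0+\delta\}$ with the hyperplanes $\{y_j=0\}$ and $\{\rho(y+\ell)=\rho(y)\}$, $\ell\in\Lambda\setminus\{0\}$, removed. Only finitely many of these hyperplanes meet the ball. We write $x^\ell=\prod_jx_j^{\ell_j}$.

\begin{lemma}\label{L:test}
\begin{itemize}
\item[(a)] If $\mu$ is admissible and vanishes on $\{\rho<\rho_0\}$, then
\[
\int\Psi_S\,d\mu\to0\,,\qquad\int\nabla\psi_S\,d\mu\to0\,,
\]
\[
\int_{\{\rho\geq\rho_0+2\delta\}}\big(|\Psi_S|+|\psi_S|+|\nabla\psi_S|\big)\,d|\mu|\to0\,.
\]
\item[(b)] On the shell $\{\rho_0\leq\rho\leq\rho_0+3\delta\}$, the functions $\psi_S$ and $\Psi_S$ are uniformly bounded and converge pointwise to
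\begin{equation}\label{E:limit}
\sum_\ell\iint\tilde g(x)\,A\,x^\ell w^{-\ell}\,d\lambda\,db\,,\qquad x=\lambda(y-\ell)+b\,,
\end{equation}
with $A=1$ and $A=y-x/\lambda$, respectively. The sum runs over those $\ell\in\Lambda$ for which $y-\ell\in\Pi$ and $\rho(y-\ell)=\rho(y)$. The function $\tilde g$ is $g$ times a fixed smooth function without zeros.
\item[(c)] If $\Pi=H$ and $a\in W$ on $\supp g$, then $\nabla\psi_S$ converges uniformly on the shell to the gradient of $y\mapsto\int\tilde g(\lambda y)\,d\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\Phi(y)\cdot\one=1-N\rho(y)$, it follows from \eqref{E:symbol} that
\begin{equation}\label{E:size}
\big|e^{\Phi(y)\cdot u'}\big|\leq\exp\big(L-NL\rho(y)+C(1+|y|^2)\big)
\end{equation}
for $x\in\supp g$ and $|u'-u|\leq1$. Therefore, the derivative of $\cG_\mu$ near $u$ is $O(e^{L-NL\rho_0})$. Admissibility gives $\cG_\mu(u)=O(S^{1-M}e^{L-NL\rho_0})$. Moreover, $|k_S|\leq CS^{d/2+d+6}e^{-L+NL\rho_0}$ and $|s|=O(S)$. By Fubini's theorem and \eqref{E:gradient}, the first two integrals are $O(S^{3d/2+8-M})$, which tends to $0$. For $\rho(y)\geq\rho_0+2\delta$, \eqref{E:size} bounds the third integrand by
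\[
CS^{d/2+1-(d+6)}\exp\big(-NL(\rho(y)-\rho_0-2\delta)+C(1+|y|^2)\big)\,,
\]
and the last assertion follows.

(b) By \eqref{E:poisson}, each function is the sum over $\ell\in\Lambda$ of
\begin{equation}\label{E:term}
S^{m/2}\int e^{iS(\Phi(y)-\ell-\Phi(a))\cdot x}\,e^{NL(\rho(a)-\rho(y))}B_S(y,x)\,dx\,.
\end{equation}
Here $B_S$ is supported in $\supp g$ and converges in $C^\infty$ to $g(x)Ae^{\Phi(y)\cdot q(x)}$. For $y$ in the shell, each derivative of the second exponential is $O(S^{d+7})$. For large $|\ell|$, the gradient of the phase is $-\ell+O(1)$. Integration by parts shows that these terms together are $O(S^{-J})$ for every $J$. So it suffices to treat one $\ell$ at a time.

Write $y-\ell=a'+b'$, with $a'\in\Pi$ and $b'\in\Pi^\perp$, and put $\kappa=\rho(a')-\rho(y)+a'\cdot b'$. Expanding the product gives
\[
(\Phi(y)-\ell-\Phi(a))\cdot x=\lambda\kappa+b\cdot b'-\tfrac12\lambda|a-a'|^2\,.
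\]
Change variables to $(a,\lambda,b)$, and integrate first in $a$. We use the quadratic stationary phase formula \cite[Lemma 7.7.3]{hormander}: for smooth $F$ supported in a fixed compact subset of $\real^m$, and $\sigma\geq1$,
\[
\int e^{-i\sigma|a-a'|^2/2}F(a)\,da=\Big(\frac{2\pi}{i\sigma}\Big)^{m/2}
\Big(\sum_{j<J}\frac{\Delta^jF(a')}{j!\,(2i\sigma)^j}+O\big(\sigma^{-J}\|F\|_{C^{2J+m+1}}\big)\Big).
\]
With $\sigma=S\lambda$ and $J$ large, the remainder contributes less than any prescribed power of $S$. The remaining integral in $(\lambda,b)$ is a Fourier transform, evaluated at $S(\kappa,b')$. Thus, the $j$th term vanishes unless $a'$ lies in the projection of $\supp g$ to $\Pi$. For every $J'$, it is bounded by
\begin{equation}\label{E:jterm}
C\,(L^2/S)^j\,e^{NL(\rho(a')-\rho(y))}\,(1+S\varrho)^{-J'},\qquad\varrho=|\kappa|+|b'|\,.
\end{equation}
The exponential in \eqref{E:jterm} is at most $\min\{e^{CL\varrho},S^{d+6}\}$. Consider the cases $\varrho\leq1/L$ and $\varrho>1/L$ separately. For large $J'$, we see that \eqref{E:jterm} is uniformly bounded, and tends to $0$ unless $j=0$ and $\varrho=0$.

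The condition $\varrho=0$ means that $y-\ell=a'\in\Pi$ and $\rho(a')=\rho(y)$. In that case, $\Phi(y)=\Phi(a')+\ell$. Since $\sum_j\ell_j=0$, we obtain $e^{\Phi(y)\cdot q(x)}=e^{\Phi(a')\cdot q(x)}x^\ell w^{-\ell}$. This proves \eqref{E:limit}, with $\tilde g$ equal to the product of $g$, the Jacobian and $(2\pi/i\lambda)^{m/2}e^{\Phi(a)\cdot q(x)}$.

(c) Now $b'=0$ and $a'=y-\ell$. If $\ell\neq0$, then $\kappa=\rho(a')-\rho(a'+\ell)$ is bounded away from $0$ on the projection of $\supp g$. Differentiating \eqref{E:term} in $y$ multiplies the integrand by $u-sy$, which is $S$ times a function bounded in $C^\infty$. By the estimates in (b), the gradients of the terms with $\ell\neq0$ have a sum that tends uniformly to $0$.

If $\ell=0$, then $\kappa=0$. Substitute $a=y+a''$. The phase becomes $-\lambda|a''|^2/2$, which does not involve $y$, and the real exponential becomes $e^{NL(y\cdot a''+|a''|^2/2)}$. Differentiate in $y$ and apply stationary phase again. The derivative of the real exponential vanishes at $a''=0$, so the leading term converges to the stated gradient. The other terms are $O(L^C/S)$.
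\end{proof}

\subsection{An Algebraic Lemma}

\begin{lemma}\label{L:algebra}
Let $\Pi\subset H$ be an affine subspace of dimension $m<d$. There is a countable union $Z$ of proper affine subspaces of $\Pi$ (empty if $m=0$) such that the following holds for $a\in\Pi\setminus Z$. No coordinate $z_j$ vanishes identically on $a+\Pi^\perp$. Moreover, let $c_\ell$ be numbers, not all zero, indexed by the $\ell\in\Lambda$ with $\rho(a+\ell)=\rho(a)$. Then:
\begin{itemize}
\item[(a)] $P(z)=\sum_\ell c_\ell z^\ell$ does not vanish identically on $a+\Pi^\perp$;
\item[(b)] if $\sum_\ell c_\ell z^\ell(a+\ell-z)$ vanishes identically on $a+\Pi^\perp$, then $m=0$ and $c_\ell\neq0$ for some $\ell$ with $a+\ell=e_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of $j$ such that $z_j$ is not identically zero on $\Pi^\perp$. Choose $\mathcal J_0\subset\mathcal J$ such that the $z_j$, $j\in\mathcal J_0$, are coordinates on $\Pi^\perp$. Consider all linear forms of the types
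\[
z_i-\sum_{j\in\mathcal J_0}\gamma_jz_j\quad(i\notin\mathcal J_0)\,,\qquad z_i-\gamma z_j\quad(i\neq j\text{ in }\mathcal J)
\]
that vanish on $\Pi^\perp$. There are finitely many. None vanishes identically on $\Pi$, since $\Pi+\Pi^\perp=H$ spans $\real^N$. We put their zeros in $Z$. We also put in $Z$ the sets $\{a\in\Pi:\rho(a+\ell)=\rho(a)\}$ for $\ell\in\Lambda\setminus\Pi^\perp$.

If $m\geq1$, then some $z_j$ with $j\in\mathcal J$ is nonconstant on $\Pi$. Otherwise, $e_j-\one/N\in\Pi^\perp$ for each $j\in\mathcal J$. Such a vector has no zero entry, so $\mathcal J$ would contain every index and $\Pi$ would be a point. For one such $j$, we add $\{a\in\Pi:a_j\in\ints\}$ to $Z$.

Let $a\notin Z$. All the relevant $\ell$ lie in $\Pi^\perp$. On $a+\Pi^\perp$, the hyperplanes $\{z_j=0\}$, $j\in\mathcal J$, are distinct. At the point where $z_j=0$ for all $j\in\mathcal J_0$, every other coordinate is nonzero. In particular, no $z_j$ vanishes identically.

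(a) Consider a local branch of the map that sends $z$ to the linear form $b\mapsto\sum_jb_j\log z_j$ on $\Pi^\perp$. Its differential is the bilinear form $\sum_jb_jb_j'/z_j$. Near the point just described, this is the diagonal matrix $(1/z_j)_{j\in\mathcal J_0}$ plus a bounded matrix, so it is nondegenerate. Thus, the image of the map on the complexification of $a+\Pi^\perp$ contains an open set. The monomials $z^\ell$ are the pullbacks of distinct exponential functions, and so they are linearly independent.

(b) The hypothesis says that $\sum_\ell c_\ell\ell_jz^\ell=(z_j-a_j)P$ for each $j$. Since $\sum_jdz_j=0$,
\[
\frac{dP}{P}=\sum_j(z_j-a_j)\frac{dz_j}{z_j}=-\sum_{j\in\mathcal J}a_j\frac{dz_j}{z_j}\,.
\]
The function $P$ is rational and nonzero. Comparing residues, $-a_j$ is the order of $P$ along $\{z_j=0\}$, so $a_j\in\ints$ for all $j\in\mathcal J$. By the choice of $Z$, this forces $m=0$. Then, $a\in\ints^N$ and $z^aP$ equals a nonzero constant $c$ on $H$. As $z^aP$ is homogeneous of degree $1$, we conclude that $\sum_\ell c_\ell z^{a+\ell}=c\sum_jz_j$ on $\real^N$. The coefficient of $z_0$ is nonzero.
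\end{proof}

\subsection{Proof of Theorem \ref{T:unique}}

Let $\delta=1/(2N)$, and suppose that $\mu$ vanishes on $\{\rho<\rho_0\}$. We show that $\nabla\mu=0$, in the sense of distributions, on $\{\rho<\rho_0+\delta/3\}$. Write $\Omega=\{\rho<\rho_0+\delta\}$.

\medskip\noindent{\em Step 1: $\nabla\mu=0$ on $W$.} Take $\Pi=H$. Every $\chi\in C_c^\infty(W)$ has the form $\int\tilde g(\lambda y)\,d\lambda$ for some $g$ as in Lemma \ref{L:test}(c). By parts (a) and (c) of that lemma, $\int\nabla\chi\,d\mu=0$.

\medskip\noindent{\em Step 2: $|\mu|(\Pi\cap\Omega)=0$ for every proper affine subspace $\Pi$.} We use induction on $m=\dim\Pi$. For $\ell\in\Lambda$, define a measure on $\Pi\cap\Omega$ by
\[
\mu_\ell(F)=\mu\big(\{a+\ell:a\in F,\ \rho(a+\ell)=\rho(a)\}\big)\,.
\]
Only finitely many of these are nonzero. Let $f_\ell$ be the density of $\mu_\ell$ with respect to $\bar\mu=\sum_\ell|\mu_\ell|$, taken to be zero where $\rho(a+\ell)\neq\rho(a)$. Put $z=x/\lambda=a+b/\lambda$, and note that $x^\ell=z^\ell$. By Lemma \ref{L:test}(a) and (b), and dominated convergence,
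\[
\iiint\tilde g(x)\sum_\ell f_\ell(a)\,w^{-\ell}z^\ell\,(a+\ell-z)\,d\lambda\,db\,d\bar\mu(a)=0\,.
\]
Since $\tilde g$ is arbitrary, for $\bar\mu$-almost every $a\notin Z$ the sum vanishes for almost every $z\in a+\Pi^\perp$, and hence identically. Apply Lemma \ref{L:algebra}(b) with $c_\ell=f_\ell(a)w^{-\ell}$. Its conclusion is impossible, because $\mu(\{e_0\})=0$. Hence, all $f_\ell(a)$ vanish. By the induction hypothesis, $|\mu|(Z\cap\Omega)=0$. Thus, $\mu_0=0$, as required.

\medskip\noindent{\em Step 3: there are no jumps.} By Steps 1 and 2, the restriction of $\mu$ to $\Omega$ has a density that is constant on each of the finitely many convex components of $W$. Each directional derivative $\partial\mu$ is therefore a signed measure on $\Omega$. It is carried by finitely many hyperplanes, is absolutely continuous with respect to surface measure on them, and vanishes on $\{\rho<\rho_0\}$.

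Let $\Pi$ be one of these hyperplanes, and construct $\psi_S$ with $\delta/3$ in place of $\delta$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\{\rho\leq\rho_0+2\delta/3\}$. By Lemma \ref{L:test}(a),
\[
\int\chi\psi_S\,d(\partial\mu)=-\int\partial(\chi\psi_S)\,d\mu\to0\,.
\]
Repeat the argument of Step 2 with $\partial\mu$ in place of $\mu$, and with $A=1$. For almost every $a\in\Pi\setminus Z$ with $\rho(a)<\rho_0+\delta/3$, it gives $\sum_\ell f_\ell(a)w^{-\ell}z^\ell=0$ on $a+\Pi^\perp$. By Lemma \ref{L:algebra}(a), all $f_\ell(a)$ vanish. The set $Z$ has surface measure zero, so $\partial\mu=0$ on $\{\rho<\rho_0+\delta/3\}$.

\medskip
To finish, start with $\rho_0=\min_H\rho$, for which the hypothesis is vacuous. On the ball $\{\rho<\rho_0+\delta/3\}$, $\mu$ agrees with a multiple of Lebesgue measure. Subtract that multiple on all of $H$, which preserves the hypotheses of the theorem. The new measure vanishes on the ball. Repeating the argument, with $\rho_0$ increased by $\delta/3$ each time, shows that it vanishes everywhere. \qed

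\section{From Large Scales to a Probe}\label{S:generic}

Let $K$ be a convex body contained in a ball of radius $R$. For a nonzero finite measure $\alpha$ on $K$, let $X^\infty_\alpha$ be the component of $X_\alpha$ that contains the real critical points with $0<s<R^{-2}$. We will perturb a given measure so that this component reaches a probe. The first step is to follow it to small scales.

We begin with measures $d\alpha_0=f\,1_K\,dy$, where
\begin{equation}\label{E:mixture}
f(y)=\sum_{i=1}^na_ie^{-s_0|y-y_i|^2/2}\,,\qquad a_i>0\,,\quad y_i\in\operatorname{int}K\,,
\end{equation}
is a Morse function. The probability measures of this form are dense in $\borel(K)$. Indeed, multiplying $f$ by $e^{v\cdot y}$, with $v$ small, preserves the form \eqref{E:mixture}. By Sard's theorem, the product is Morse for almost every $v$.

\begin{lemma}\label{L:descend}
There is a critical point $p\in\operatorname{int}K$ of $f$ such that, for all large real $s$, the unique real critical point of $U_{\alpha_0}(\cdot,s)$ near $p$ belongs to $X_{\alpha_0}^\infty$.
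\end{lemma}

\begin{proof}
Let $\mathcal C$ be the irreducible component of the analytic set $\{\nabla U_{\alpha_0}=0\}$ in $\cplx^d\times\{\re s>0\}$ that contains $X_{\alpha_0}^\infty$. It is a curve, invariant under complex conjugation. Its normalization is a connected Riemann surface that maps properly onto $\mathcal C$, and bijectively over the smooth points \cite{grauert}. The Hessian determinant has discrete zeros on this surface, so $\mathcal C\cap X_{\alpha_0}$ is connected and equals $X^\infty_{\alpha_0}$.

Conjugation lifts to an antiholomorphic involution of the normalization. Its fixed set is a closed one-dimensional submanifold. The component of the fixed set containing the branch $0<s<R^{-2}$ is a properly embedded line, with $s\to0$ at one end. Real critical points lie in $K$, so at the other end either $s\to0$ or $s\to\infty$. The first alternative is excluded by uniqueness of the real critical point for small $s$. Hence, $\mathcal C$ contains real points $(x_n,s_n)$ with $s_n\to\infty$ and $x_n\to p\in K$.

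Suppose that $p\in\partial K$. By \eqref{E:mixture}, $\nabla f(p)$ is a positive multiple of $v=\bar y-p$, where $\bar y\in\operatorname{int}K$ is a convex combination of the $y_i$. On a small ball $B(p,r')$, we have $\partial_vf>0$, and $1_K$ is nondecreasing in the direction $v$, by convexity. The finite signed measure $\partial_v\alpha_0$ is thus nonnegative on $B(p,r')$ and gives positive mass to $B(p,r'/4)$. For $|x-p|<r'/4$ and large $s$,
\[
\partial_vU_{\alpha_0}(x,s)\geq ce^{-s(r'/2)^2/2}-Ce^{-s(3r'/4)^2/2}>0\,,
\]
a contradiction. So $p\in\operatorname{int}K$.

Near $p$, $(s/2\pi)^{d/2}U_{\alpha_0}(\cdot,s)\to f$ in $C^2$. Therefore, $p$ is a critical point of $f$, and it is nondegenerate. For large $s$, the real critical points near $p$ form one arc in $X_{\alpha_0}$. This arc contains $(x_n,s_n)$ for large $n$.
\end{proof}

The point $p$ need not be a maximum of $f$. We place an atom there and use complex scales to avoid the degeneracies that this creates.

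\begin{lemma}\label{L:atom}
Let $\alpha_1=\alpha_0+\epsilon\delta_p$, with $\epsilon>0$ sufficiently small. For all large real $s$, the component $X^\infty_{\alpha_1}$ contains a real point $(x,s)$ with $|x-p|\leq s^{-3/4}$.
\end{lemma}

\begin{proof}
Assume that $p=0$, and let $B$ be the Hessian of $f$ at $0$. Let $|\arg s|\leq\pi/3$, and let $x$ be in a small complex ball about $0$. For $y\notin K$, we have $\re(s(y-x)^2)\geq|s||y|^2/4$. Computing the Gaussian integral over all of $\real^d$, we find
\[
\Big(\frac s{2\pi}\Big)^{d/2}U_{\alpha_0}(x,s)=\sum_i\frac{a_i}{(1+s_0/s)^{d/2}}\exp\Big(\!-\frac{s_0(x-y_i)^2}{2(1+s_0/s)}\Big)+O(e^{-c|s|})\,.
\]
The right side is $f(x)+O(1/|s|)$, and the same holds for derivatives in $x$ on a smaller ball. Put $a(s)=\epsilon s(s/2\pi)^{d/2}$ and $F=(s/2\pi)^{d/2}\nabla U_{\alpha_1}$. The atom contributes $-a(s)e^{-sx^2/2}x$ to $F$. Hence, uniformly in $\epsilon\geq0$ and $|x|\leq|s|^{-3/4}$,
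\[
F(0,s)=O(|s|^{-1})\,,\qquad D_xF=B-a(s)I+(1+|a(s)|)\,O(|s|^{-1/2})\,.
\]

The matrix $B$ is real, symmetric and invertible. Thus, there are positive constants $c_1$, $c_2$ and $C$ such that $\|(B-aI)^{-1}\|\leq C/(1+|a|)$ whenever $|a|\leq c_1$, or $|a|\geq c_2$, or $a$ is purely imaginary. If $a(s)$ is of one of these three kinds and $|s|\geq s_1$, where $s_1$ is large and independent of $\epsilon$, then $x\mapsto x-(B-a(s)I)^{-1}F(x,s)$ is a contraction of the ball $|x|\leq|s|^{-3/4}$ into its interior. So $F$ has a unique zero $x_\epsilon(s)$ in that ball. It is nondegenerate, continuous in $(\epsilon,s)$, and real for real $s$.

By Lemma \ref{L:descend}, $(x_0(s_1),s_1)\in X^\infty_{\alpha_0}$. Join this point by a path in $X_{\alpha_0}$ to a real point with $s<R^{-2}$. By Lemma \ref{L:basic}(b), $(x_\epsilon(s_1),s_1)\in X^\infty_{\alpha_1}$ for small $\epsilon$. We may also assume that $a(s_1)\leq c_1$.

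Now move $s$ along the circle $|s|=s_1$ to the ray $\arg s=\pi/(d+2)$, on which $a(s)$ is purely imaginary. Follow the ray until $|a(s)|\geq c_2$, return to the real axis along a circle, and continue to $+\infty$. The point $(x_\epsilon(s),s)$ stays in $X^\infty_{\alpha_1}$ throughout.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
We first prove density in $\borel(K)$. Let $\alpha_0$, $p$ and $\epsilon$ be as in Lemma \ref{L:atom}. Choose $s_*>16$ so large that the conclusion of that lemma holds at $s_*$ and
\[
\int e^{-s_*|y-p|^2/4}\,d\alpha_0(y)<\eta\epsilon\,.
\]
There is a compact path in $X_{\alpha_1}$ from a real point with $s<R^{-2}$ to a real point $(x,s_*)$ with $|x-p|<1/(2\sqrt{s_*})$. By Lemma \ref{L:basic}(b), such a path exists for every finite measure on $K$ in some weak neighborhood $\mathcal U$ of $\alpha_1$.

Choose a finitely supported measure $\alpha'$ on $K\setminus\{p\}$, so close to $\alpha_0$ that $\alpha'+\epsilon\delta_p\in\mathcal U$ and the inequality in \eqref{E:probe} holds. Then choose $h$ so small that $\alpha=\alpha'+\epsilon\nu_{p,h}$ is supported in $K$, belongs to $\mathcal U$, and satisfies Theorem \ref{T:probe}. By the uniqueness in Lemma \ref{L:bridge}, the path for $\alpha$ ends at $(x_\alpha(s_*),s_*)$. Thus, the arc $(x_\alpha(s),s)$ lies in $X^\infty_\alpha$.

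If $m_\alpha(t)$ is a critical point of $V_{\beta,t}$ for all large $t$, then $\nabla U_\beta$ vanishes on $X^\infty_\alpha$, by Lemma \ref{L:basic}(a). By Theorem \ref{T:probe}, $\beta$ is a multiple of $\alpha$. So the normalization of $\alpha$ is rigid. It has finite support, and it can be taken arbitrarily close to $\alpha_0$. This proves density in $\borel(K)$. Density in $\borel_1(\real^d)$ follows, since compactly supported measures are dense there.

It remains to show that the rigid measures form a $G_\delta$ set. Let $\mathcal M$ be the set of Borel measures on $\real^d$ of mass at most $1$. With the topology of convergence against continuous functions vanishing at infinity, it is compact and has a metric $D$. Let $A_n$ be the set of $\alpha\in\borel$ for which there is $\beta\in\mathcal M$ such that
\begin{itemize}
\item[(i)] $D(\beta,c\alpha)\geq1/n$ for all $c\in[0,1]$;
\item[(ii)] $V_{\beta,t}$ has a critical point in $M_\alpha(t)$ for every $t\geq n$.
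\end{itemize}
A measure in $\borel$ fails to be rigid exactly when it belongs to some $A_n$. We check that $A_n$ is closed.

Let $\alpha_i\in A_n$ converge to $\alpha$, with corresponding measures $\beta_i$. We may assume that $\beta_i\to\beta$ in $\mathcal M$, and (i) passes to the limit. Fix $t\geq n$, and let $x_i\in M_{\alpha_i}(t)$ be a critical point of $V_{\beta_i,t}$. The stability theorem \cite[Theorem 1]{dlkm} states that $\|V_{\alpha_i,t}-V_{\alpha,t}\|_\infty\leq C(d,t)\,W_1(\alpha_i,\alpha)$. Since $V_{\alpha,t}$ is nonconstant and tends to its supremum at infinity, a subsequence of $(x_i)$ converges to some $x\in M_\alpha(t)$. The gradient of the Gaussian kernel is uniformly continuous and vanishes at infinity. Hence, $\nabla V_{\beta,t}(x)=\lim\nabla V_{\beta_i,t}(x_i)=0$ along this subsequence, and $\alpha\in A_n$.
\end{proof}

\section{Concluding Remarks}\label{S:remarks}

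We have shown that, for a Baire-generic probability measure on a convex body in $\real^d$, replacing the diffusion Fr\'{e}chet functions by their minimizers loses no information. This remains true if one keeps only a short interval of scales above $R^2/4$, where the data appear as a single cluster. The mechanism is explicit: the analytic continuation of one path of minima samples the Gaussian transform of the measure on a whole lattice of complex frequencies.

Genericity here is topological. We have not proved that Lebesgue-almost every data set of a given size is rigid. Example \ref{X:product} shows that, in $\borel_1(\real^2)$, it is not enough for the path to lie on no line. We do not know whether, for compactly supported measures, it is enough for the path to lie in no hyperplane. The proof also relies on analytic continuation, and Corollary \ref{C:arc}(b) comes with no modulus of continuity. Finding quantitative versions, and deciding what survives when the means are observed with noise, are natural next problems.

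\begin{thebibliography}{99}

\bibitem{dlkm} D.~H. D\'{i}az Mart\'{i}nez, C.~H. Lee, P.~T. Kim, W.~Mio, Probing the geometry of data with diffusion Fr\'{e}chet functions, arXiv:1605.04955 (2016).

\bibitem{coifman} R.~R. Coifman, S.~Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. 21 (2006) 5--30.

\bibitem{dmm} D.~H. D\'{i}az Mart\'{i}nez, F.~M\'{e}moli, W.~Mio, The shape of data and probability measures, arXiv:1509.04632 (2015).

\bibitem{chavel} I.~Chavel, L.~Karp, Movement of hot spots in Riemannian manifolds, J. Analyse Math. 55 (1990) 271--286.

\bibitem{magnanini} R.~Magnanini, S.~Sakaguchi, The spatial critical points not moving along the heat flow, J. Analyse Math. 71 (1997) 237--261.

\bibitem{yuille} A.~L. Yuille, T.~Poggio, Fingerprints theorems for zero crossings, J. Opt. Soc. Amer. A 2 (1985) 683--692.

\bibitem{allen} B.~Allen, M.~Kon, The Marr conjecture and uniqueness of wavelet transforms, arXiv:1401.0542 (2014).

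\bibitem{mioneedham} W.~Mio, T.~Needham, Robust representation and estimation of barycenters and modes of probability measures on metric spaces, arXiv:2505.09609 (2025).

\bibitem{eltzner} B.~Eltzner, P.~Hansen, S.~F. Huckemann, S.~Sommer, Diffusion means in geometric spaces, arXiv:2105.12061 (2021).

\bibitem{ellis} R.~S. Ellis, K.~Wang, Limit theorems for the empirical vector of the Curie--Weiss--Potts model, Stochastic Process. Appl. 35 (1990) 59--79.

\bibitem{efr} H.~Edelsbrunner, B.~T. Fasy, G.~Rote, Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions, Discrete Comput. Geom. 49 (2013) 797--822.

\bibitem{corless} R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey, D.~E. Knuth, On the Lambert $W$ function, Adv. Comput. Math. 5 (1996) 329--359.

\bibitem{hedenmalm} H.~Hedenmalm, A.~Montes-Rodr\'{i}guez, Heisenberg uniqueness pairs and the Klein--Gordon equation, Ann. of Math. 173 (2011) 1507--1527.

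\bibitem{hormander} L.~H\"{o}rmander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.

\bibitem{grauert} H.~Grauert, R.~Remmert, Coherent Analytic Sheaves, Springer, 1984.

\end{thebibliography}

\end{document}
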